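\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Uad}{\mathbb U_{\mathsf{ad}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Flux correction in convection-dominated optimal control]{Exponential sensitivity and non-uniqueness for flux-corrected discretizations of a convection-dominated optimal control problem}
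\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a control-constrained tracking problem for a convection--diffusion equation with constant velocity on a periodic interval. It is discretized on uniform meshes of size $h$, at a fixed Courant number below one and a fixed, possibly infinite, P\'eclet number. We study all conservative, translation invariant one-step schemes whose flux is Lipschitz continuous, exponentially localized and invariant under changes of units. We prove that the discrete maximum principle, accuracy beyond first order and stable dependence on the control are incompatible, whatever the limiter. If a scheme satisfies the maximum principle and its total diffusion on linear profiles is at most a small multiple of $h$, then arbitrarily close to every smooth control there are controls at which the derivative of the control-to-state map and the gradient of the cost exceed $e^{\gamma/h}$. If, moreover, the scheme reduces to a dissipative linear one near some profile, then for every regularization parameter and every fine mesh the optimize--then--discretize system has several solutions for an open, mesh-dependent set of data. For finite stencils it has at least $2^{\gamma/(h|\log h|)}$ solutions. The results cover the classical flux limiters at large P\'eclet numbers and, if also the Courant number is small, linearity preserving algebraic flux correction with lumped mass and the backward Euler method.
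\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=\R/\Z$. We study the optimal control problem
\begin{equation}\label{ocp}
\min_{u\in\Uad}\ \frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\lambda2\int_0^T\!\!\int_\Omega u^2\,dx\,dt,
\end{equation}
where the state solves
\begin{equation}\label{state}
y_t-\mu y_{xx}+by_x=u+G\quad\text{in }\Omega\times(0,T],\qquad y(\cdot,0)=y^0 .
\end{equation}
Here $\lambda,b>0$ and $\mu\ge0$ are constants. The set $\Uad$ consists of the $u\in L^2(\Omega\times(0,T))$ with values in $[u_a,u_b]$, where $u_a<u_b$.

When convection dominates, the discretization has to be stabilized. Linear stabilizations of such problems are analyzed, e.g., in \cite{CH,BV}. By Godunov's theorem \cite{God}, a linear scheme with a discrete maximum principle (DMP) is only first order accurate for transport. Flux limiters \cite{Swe} and algebraic flux correction (AFC) \cite{BJK16,BJK17} avoid this barrier by being nonlinear.

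AFC was applied to elliptic control problems in \cite{BR}. Pervolianakis \cite{Per} applied it to the state and co-state equations of the parabolic problem, and gave maximum principles, a uniqueness theorem and error estimates. The constants and smallness conditions in \cite{Per} degenerate as $\mu\to0$, whereas limiters are needed precisely when $\mu\ll bh$. This raises the question whether \emph{some} limiter leads to a stable and uniquely solvable discrete control problem in that regime. We give a negative answer for a general class of schemes.

The closest earlier results known to us are the following. A conservative scheme that is an $L^1$ contraction is monotone \cite{CT}, and hence of first order \cite{HHL}. This argument is tied to the $L^1$ norm and to the Lipschitz constant one. Thuburn and Haine \cite{TH} showed that the nonlinearity of nonoscillatory schemes makes their sensitivities ambiguous. Holdaway and Kent \cite{HK} observed rapidly growing perturbations in the linearizations of particular limiters. Linear instabilities of entropy-stable schemes are studied in \cite{GSH,BZ}. Christof and Hafemeyer \cite{ChH} proved that tracking problems with a non-affine, weakly continuous control-to-state map have several minimizers for suitable desired states and controls. Their argument concerns metric projections. It does not apply to the optimize--then--discretize system, which is not derived from a discrete minimization problem.

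\subsection{Optimality conditions}
The solution of \eqref{ocp}--\eqref{state} is characterized by \eqref{state} and
\begin{equation}\label{kkt}
-p_t-\mu p_{xx}-bp_x=y-y_d,\qquad p(\cdot,T)=0,\qquad u=\Pi(-p/\lambda),
\end{equation}
where $\Pi$ is the projection onto $[u_a,u_b]$, see \cite{Lio}. This system has exactly one solution. The map $u\mapsto y$ is Lipschitz continuous in $L^2$ with constant $T$, for every $\mu\ge0$.

\subsection{Discretization}
Let $h=1/M$, $x_i=ih$, $k=ch/b$, $t^n=nk$ and $N_0=\lfloor T/k\rfloor$. The Courant number $c\in(0,1)$ and the P\'eclet number $\Pe=bh/\mu\in(0,\infty]$ are fixed. One time step is then a map $H$ on sequences which does not depend on $h$, and grid functions are $M$-periodic sequences. The discrete state equation is
\begin{equation}\label{dstate}
Y^n=H(Y^{n-1})+k(U^n+G^n),\qquad n=1,\dots,N_0 .
\end{equation}
It defines the map $S_h:U\mapsto Y$ and the discretize--then--optimize cost
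\[
j_h(U)=\tfrac12\|S_h(U)-y_d\|^2+\tfrac\lambda2\|U\|^2,\qquad \|V\|^2=hk\sum_{n=1}^{N_0}\sum_{i=1}^{M}|V_i^n|^2 .
\]
Let $\check v_j=v_{-j}$, and let $\widehat H(v)=H(\check v)^{\vee}$ be the same scheme for the reversed velocity. The optimize--then--discretize system consists of \eqref{dstate} and
\begin{equation}\label{dkkt}
P^{n-1}=\widehat H(P^n)+k(Y^n-y_d^n),\qquad P^{N_0}=0,\qquad U^n=\Pi(-P^{n-1}/\lambda).
\end{equation}

\subsection{Contributions and outline of the paper}
Let $H$ be conservative and translation invariant, with a flux that is Lipschitz continuous, localized and invariant under changes of units (Assumption \ref{as:form}). Suppose that it satisfies the global DMP and is linearity preserving, or nearly so. We prove the following.
\begin{enumerate}
\item For smooth $y^0$ and $G$, every maximum norm neighbourhood of a smooth control contains, for some $\gamma>0$ and all small $h$, a control $U$ with
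\[
\|S_h'(U)\|\ge e^{\gamma/h},\qquad \|\nabla j_h(U)\|\ge e^{\gamma/h}
\]
(Theorem \ref{th:sens}). For a generic fixed control in $\Uad$, the difference quotients of $j_h$ are not bounded by any power of $1/h$ (Corollary \ref{cor:generic}).
\item Suppose also that $H$ reduces to a dissipative linear scheme near some profile. Then, for every $\lambda>0$ and all small $h$, the system \eqref{dstate}--\eqref{dkkt} has at least two solutions for an open set of data that depends on $h$. For finite stencils it has at least $2^{\gamma/(h|\log h|)}$ solutions (Theorem \ref{th:nonuniq}).
\end{enumerate}
Thus Godunov's barrier holds for nonlinear schemes as soon as one asks for subexponential dependence on the control. The choice of a discrete Lebesgue or Sobolev norm is immaterial. The order of the exponent is sharp, since $\|S_h'\|\le e^{C/h}$ always. Neither the DMP nor the accuracy hypothesis can be dropped: for the Lax--Wendroff and upwind schemes, $S_h'$ is uniformly bounded and \eqref{dstate}--\eqref{dkkt} is the optimality system of a strictly convex problem.

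A distributed control can steer the state through any sequence of profiles. Hence all products of Jacobians of $H$ occur as sensitivities, and the main step is to show that one of these products has negative mean diffusion.

Section \ref{sec:afc} introduces the schemes, and Section \ref{sec:barrier} contains the main step. Sections \ref{sec:sens} and \ref{sec:nonuniq} prove (1) and (2). In Section \ref{sec:example} we find an explicit range of instability for the two-dimensional state scheme of \cite{Per} on a periodic square.

\section{Algebraic flux correction}\label{sec:afc}

\subsection{Assumptions on the scheme}
For $v=(v_j)_{j\in\Z}$ we write
\[
(\tau_yv)_j=v_{j+y},\qquad Dv=\tau_1v-v,\qquad D^-v=v-\tau_{-1}v,\qquad \Delta=DD^-,\qquad \widehat v(\xi)=\sum_jv_je^{-\ii j\xi}.
\]
Numbers are identified with multiples of the constant sequence $\one$. The unit sequence at $0$ is $\delta$, and $\iota_j=j$. The symbol of a convolution $A$ is $\widehat A=\widehat{A\delta}$. For $\theta\in(0,1)$, let $X$ be the separable Banach space with norm $\|v\|_X=\sum_j\theta^{|j|}|v_j|$. The $Q$-periodic sequences form the subspace $X_Q$, and $\av v$ is the mean over a period. Constants $C$ do not depend on $Q$ or $M$. The Lax--Wendroff scheme is
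\[
Lv=v-D^-\bigl(cv+\tfrac12c(1-c)Dv\bigr).
\]
It is exact for quadratic profiles, and
\begin{equation}\label{LW}
\widehat L(\xi)=e^{-\ii c\xi}+\tfrac{\ii}6(c-c^3)\xi^3+O(\xi^4).
\end{equation}

\begin{assumption}[Flux form]\label{as:form}
We have $H(v)=Lv+D^-E(Dv)$ with $E(w)_i=E_0(\tau_iw)$, where $E_0:X\to\R$ satisfies
\[
|E_0(w)-E_0(z)|\le\Lambda\|w-z\|_X,\qquad E_0(tw)=tE_0(w)\quad(t\ge0).
\]
\end{assumption}

The scheme $L$ is only a reference. The assumption says that $H$ is conservative, translation invariant and invariant under $v\mapsto\alpha v+\beta$ with $\alpha>0$. The exponential tails allow for implicit methods. We say that $H$ has a \emph{finite stencil} if $E_0$ depends on finitely many entries.

\begin{assumption}[Global DMP]\label{as:dmp}
For bounded $v$ and all $i$, $\ \inf v\le H(v)_i\le\sup v$.
\end{assumption}

We measure accuracy by
\[
\nu(H)=\max\{|E_0(\one)|,|E_0(-\one)|\},
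\]
and call $H$ \emph{linearity preserving} if $\nu(H)=0$. On a smooth profile with $\pm y_x>0$ we have $E(Dy)=h|y_x|E_0(\pm\one)+O(h^2)$. So $\nu(H)bh/c$ is the size of the total diffusion coefficient, physical plus numerical, on smooth monotone profiles. For $\mu=0$, a scheme whose truncation error on such profiles is $o(h)$ has $\nu(H)=0$.

The last assumption is used only in Section \ref{sec:nonuniq}.

\begin{assumption}[Low order regime]\label{as:low}
There are a periodic sequence $v^\flat$, a number $\sigma_0>0$ and a convolution $A$ with $|\widehat A(\xi)|<1$ for $0<|\xi|\le\pi$, such that $H(v^\flat+z)=H(v^\flat)+Az$ whenever $\|z\|_\infty\le\sigma_0$.
\end{assumption}

\subsection{Correction factors}

\begin{example}\label{ex:sweby}
The flux limiter schemes of \cite{Swe} have $E(w)_i=\frac12c(1-c)\bigl(1-\varphi(w_{i-1}/w_i)\bigr)w_i$. With the minmod, van Leer, monotonized central or superbee limiter, they satisfy Assumptions \ref{as:form}--\ref{as:low}, have a finite stencil, and have $\nu(H)=0$. Here $v^\flat_j=(-1)^j$ and $A$ is the upwind scheme. Composition with the diffusion step $I+(c/\Pe)\Delta$, $\Pe\ge2$, preserves the three assumptions and gives $\nu(H)=c/\Pe$.
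\end{example}

\begin{example}\label{ex:afc}
Linear finite elements with lumped mass, AFC and the backward Euler method give $H=(I-c\mathcal R)^{-1}$, where
\[
\mathcal R(v)=D^-\bigl(-v-\tfrac12w+d(w)+w/\Pe\bigr),\qquad w=Dv,\qquad d(w)_i=\tfrac12(1-\mathfrak a_i(w))w_i .
\]
We allow any correction factors for which $d$ is translation invariant, Lipschitz continuous, positively homogeneous and of finite stencil, $d(\pm\one)=0$, and $d(w)_i=w_i/2$ whenever $v$ has a local extremum at $i$ or $i+1$. The limiter used in \cite{Per} is of this kind. In one dimension it reads $\mathfrak a_iw_i=\operatorname{minmod}(2w_{i-1},w_i,2w_{i+1})$.
\end{example}

\begin{lemma}\label{le:BE}
In Example \ref{ex:afc}, let $\Pe\ge1$ and let $c$ be small. Then $H$ satisfies Assumptions \ref{as:form}--\ref{as:low}, and $\widehat A$ has no zeros. If $mc<1$, then $H^m$ satisfies Assumption \ref{as:form} with Courant number $mc$, with $\theta=\frac12$, and with $\Lambda$ depending only on $d$. For periodic $w=Dv$, its flux $E^{(m)}$ obeys
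\begin{equation}\label{meanflux}
\av{E^{(m)}(w)}=c\sum_{n=1}^m\bigl\langle d(w^n)+(c/2+1/\Pe)w^n\bigr\rangle,\qquad w^n=DH^n(v).
\end{equation}
\end{lemma}

\begin{proof}
The sequence $\mathcal R(v)$ is a Lipschitz function of $Dv$, both in $X$ and in $\ell^\infty$. So $H$ is well defined by the contraction principle. Put $v^n=H^n(v)$. For $nc\le1$, both $w^n$ and $v^n-v$ are positively homogeneous functions of $w$, with uniformly bounded Lipschitz constants in $X$. Summing the steps gives the flux form with
\[
E^{(m)}(w)=\tfrac12mc(1-mc)w+c\sum_{n=1}^m\bigl(v-v^n-\tfrac12w^n+d(w^n)+w^n/\Pe\bigr).
\]
Since $\av{w^n}=\av w$ and $\av{v-v^n}=nc\av w$, we get \eqref{meanflux}.

We have $\mathcal R(z)_i\le0$ at a local maximum of $z$. Raising $z_i$ to $\sup z$ shows that $\mathcal R(z)_i\le C(\sup z-z_i)$ for all bounded $z$. Hence $z=v+c\mathcal R(z)$ implies $\sup z\le\sup v$. The lower bound is analogous. Finally, $\mathcal R=-D^-+\Delta/\Pe$ near $((-1)^j)_j$. This gives Assumption \ref{as:low} with $A=(I+cD^--c\Delta/\Pe)^{-1}$.
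\end{proof}

\subsection{Auxiliary results}
The fluxes on parabolas are
\[
f_\pm(s)=E_0(s\pm\iota),\qquad F=f_++f_- .
\]
The DMP enters our proofs only through the next lemma. Its second part is the familiar clipping of smooth extrema, cf.\ \cite{OC}.

\begin{lemma}\label{le:dmp}
Under Assumptions \ref{as:form} and \ref{as:dmp}, and with $s_0=-c-\frac12$,
\[
\sum_iE(\delta)_i\ge\tfrac12c(1-c),\qquad f_-(s_0+1)>f_-(s_0).
\]
\end{lemma}

\begin{proof}
Let $v$ be the indicator of $\{j\ge1\}$, so that $Dv=\delta$. Then $H(v)=v-D^-g$ with $g=cv+\frac12c(1-c)\delta-E(\delta)$. The sequence $g$ tends to $0$ at $-\infty$ and to $c$ at $+\infty$. The DMP gives $g_i\le g_{i-1}$ for $i\le0$ and $g_i\ge g_{i-1}$ for $i\ge1$. Thus $g\le cv$, that is, $E(\delta)\ge\frac12c(1-c)\delta$.

Now let $v_j=-\frac12(j+c)^2$. Then $Dv=s_0-\iota$ and $(Lv)_0=0$. Apply the DMP to $\max(v,-R)$ and let $R\to\infty$. This gives $f_-(s_0)-f_-(s_0+1)=H(v)_0\le\sup v<0$.
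\end{proof}

\begin{lemma}\label{le:slope}
Let Assumption \ref{as:form} hold and $\nu(H)=0$. For $z\in X$ and $s\in\R$ we have $|E_0(z+s)|\le\Lambda\|z\|_X$. If $|t|<|s|$, then
\[
|E_0(z+s+t)-E_0(z+s)|\le2\Lambda\|z\|_X\,|t/s| .
\]
\end{lemma}

\begin{proof}
The first bound holds because $E_0(s)=0$. For the second, write $z+s+t=(1+t/s)(z+s)-(t/s)z$, and use homogeneity and the first bound.
\end{proof}

\section{An order barrier for the fully--discrete scheme}\label{sec:barrier}

The differences $w=Dv$ evolve by $w\mapsto Lw+\Delta E(w)$, and $E(w)$ is the diffusive flux. The following definition describes a situation in which a larger mean slope produces a smaller total diffusive flux.

\begin{definition}\label{def:anti}
Given $g^1,\dots,g^N\in X_Q$ and $s\in\R$, let
\[
w^1=g^1+s,\qquad w^{n+1}=Lw^n+\Delta E(w^n)+g^{n+1},\qquad \Phi(s)=\sum_{n=1}^N\av{E(w^n)} .
\]
We call $H$ \emph{antidiffusive} if, for some $Q$, $N$ and $g^1,\dots,g^N$, the function $\Phi$ fails to be nondecreasing.
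\end{definition}

\begin{theorem}\label{th:barrier}
For all $\Lambda$, $\theta$ and $c_0>0$ there is $\varepsilon_0>0$ with the following property. If $H$ satisfies Assumptions \ref{as:form} and \ref{as:dmp}, $c\in[c_0,1-c_0]$ and $\nu(H)\le\varepsilon_0$, then $H$ is antidiffusive.
\end{theorem}

\begin{corollary}\label{cor:examples}
The schemes of Example \ref{ex:sweby} are antidiffusive for every $c\in(0,1)$ and all sufficiently large $\Pe\le\infty$. Those of Example \ref{ex:afc} are antidiffusive if $c+1/\Pe$ is below a positive threshold that depends only on the limiter.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, choose $m$ with $mc\in[\frac14,\frac34]$. By \eqref{meanflux}, $\nu(H^m)=mc(c/2+1/\Pe)$. So $H^m$ is antidiffusive by Lemma \ref{le:BE} and Theorem \ref{th:barrier}. Again by \eqref{meanflux}, a function $\Phi$ for $H^m$ is also one for $H$, with forcing at every $m$-th step only.
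\end{proof}

In Lemmas \ref{le:passive}--\ref{le:unequal} we suppose, for a contradiction, that $H$ satisfies Assumptions \ref{as:form} and \ref{as:dmp}, has $\nu(H)=0$, and is not antidiffusive.

\subsection{Steep profiles}
By Lemma \ref{le:slope} and a diagonal argument, there are $S_j\to\infty$ such that $E_0^\pm(z)=\lim_jE_0(z\pm S_j)$ exists for all $z\in X$. These functionals are $\Lambda$-Lipschitz, and
\[
E_0^\pm(0)=0,\qquad E_0^\pm(z+t)=E_0^\pm(z)\quad(t\in\R).
\]
We put $E^\pm(z)_i=E_0^\pm(\tau_iz)$.

Let $\mathcal K$ be the closed convex hull of the Jacobians of the Lipschitz map $E:X_Q\to X_Q$, and let $\mathcal K_0=\{K\in\mathcal K:K\one=0\}$. Both sets are convex, compact and invariant under conjugation by translations. Their elements satisfy $|K_{ij}|\le C\theta^{\dist(i-j,Q\Z)}$. Let $\mathcal L$ be the set of functionals
\begin{equation}\label{ell}
\ell(z)=\sum_{n=1}^N\bigl\langle K_n(L+\Delta K_{n-1})\cdots(L+\Delta K_1)z\bigr\rangle,\qquad N\ge0,\quad K_n\in\mathcal K_0 .
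\end{equation}
They vanish on $\one$. If $\ell\in\mathcal L$ and $K\in\mathcal K_0$, then $\ell\circ\tau_y$ and $\av{K\,\cdot}+\ell\circ(L+\Delta K)$ belong to $\mathcal L$. Inequality \eqref{passive} below is a passivity inequality in the spirit of \cite{Wil}.

\begin{lemma}\label{le:passive}
For $z,z'\in X_Q$ and either sign, there is $K\in\mathcal K_0$ with $E^\pm(z')-E^\pm(z)=K(z'-z)$. If $w\in X_Q$, $t>0$ and $r=E(w+t)-E(w)$, then
\begin{equation}\label{passive}
\av r+\ell(\tau_y\Delta r)\ge0\qquad\text{for all }\ell\in\mathcal L,\ y\in\Z .
\end{equation}
\end{lemma}

\begin{proof}
Mollify $E$ on $X_Q$, integrate along the segment and pass to the limit. This gives $E(z')-E(z)=K(z'-z)$, with $K$ in the closed convex hull of the Jacobians at points within distance one of the segment. For the endpoints $z\pm S_j$ and $z'\pm S_j$, Lemma \ref{le:slope} gives $K\one\to0$. Compactness proves the first claim.

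In Definition \ref{def:anti} we can choose the $g^n$ so that, for $s=0$, the $w^n$ are arbitrary points of differentiability of $E$. Then $\Phi'(0)\ge0$ says that the sum in \eqref{ell} is nonnegative for $z=\one$ and $K_n=E'(w^n)$. The sum is affine in each $K_n$, so this remains true for all $K_n\in\mathcal K$. Take as first matrix a $K\in\mathcal K$ with $r=tK\one$, and take the others in $\mathcal K_0$. Since $(L+\Delta K)\one=\one+\Delta r/t$, we obtain \eqref{passive}.
\end{proof}

From now on $Q$ is a large multiple of $8$, $\xi=2\pi/Q$, and $z^Q_j=\dist(j,Q\Z)$. For $0\le j\le Q/2$ let $d_j=\min(j,Q/2-j)$. By Assumption \ref{as:form},
\[
E(z^Q+s)_{\pm j}=f_\pm(s+j)+O(\theta^{d_j/2}),
\]
and $f_\pm$ are bounded by Lemma \ref{le:slope}. So for integers $p$, uniformly in $s$,
\begin{equation}\label{tri}
\av{E(z^Q+s)\cos(p\xi\iota)}=\frac1Q\sum_{j=0}^{Q/2-1}F(s+j)\cos(p\xi j)+O(1/Q).
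\end{equation}

\begin{lemma}\label{le:limits}
The limits $F(\pm\infty)$ exist. The total increase of $s\mapsto\av{E(z^Q+s)}$ on $\R$ equals $\frac12(F(+\infty)-F(-\infty))+O(1/Q)$.
\end{lemma}

\begin{proof}
For $p=0$ the left side of \eqref{tri} is bounded and nondecreasing, so it converges as $s\to\pm\infty$. By Lemma \ref{le:slope}, $F(s+j)-F(s)\to0$ for fixed $j$. Hence all limit points of $\frac12F$ at $\pm\infty$ lie within $O(1/Q)$ of the corresponding limit of the left side. As $Q$ is arbitrary, both claims follow.
\end{proof}

\subsection{The case of equal limits}
In this case the vertex of a parabola converts long waves into short ones at no cost in diffusion. We show that this is incompatible with the diffusion at a step.

\begin{lemma}\label{le:equal}
It is impossible that $F(+\infty)=F(-\infty)$.
\end{lemma}

\begin{proof}
Suppose the limits agree. There are $Q/4$ numbers $s\in s_0+\Z$ in $[-3Q/8,-Q/8)$. By Lemma \ref{le:limits}, for one of them $r=E(z^Q+s+1)-E(z^Q+s)$ has $\av r\le CQ^{-2}$. Lemma \ref{le:slope} gives $|r_{\pm j}|\le C/(1+|s+j|)$ for $0\le j\le Q/2$. Hence $\|r\|_1\le C\log Q$, where $\|\cdot\|_1$ is the sum over a period.

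Translate $r$ so that the node $-j$ with $s+j=s_0$ becomes the origin. As $Q\to\infty$, $r$ converges boundedly and entrywise to
\[
r^\infty_i=f_-(s_0+1-i)-f_-(s_0-i).
\]
By Lemmas \ref{le:dmp} and \ref{le:slope}, $r^\infty\in\ell^2(\Z)\setminus\{0\}$.

The function $\Gamma(z)=Q\av{E^+(z)}$ on $X_Q$ is $C$-Lipschitz for $\|\cdot\|_1$. Let $\chi\ge0$ be finitely supported. By both parts of Lemma \ref{le:passive},
\begin{equation}\label{Gam}
\Gamma(z+\chi*\Delta r)-\Gamma(z)\ge-Q\av r\sum_j\chi_j\ge-\frac CQ\sum_j\chi_j .
\end{equation}
Take $\chi_j=(1-|j|/R)_+$ with $R=\lfloor\sqrt Q\rfloor$. Then $\|\chi*\Delta r\|_1\le4\|r\|_1/R\to0$. For fixed $t>0$, apply \eqref{Gam} to $t\delta$ and to $t(\chi-\delta)$. Uniformly in $z$, this gives
\[
\Gamma(z)-o(1)\le\Gamma(z+t\Delta r)\le\Gamma(z+t\chi*\Delta r)+o(1)\le\Gamma(z)+o(1).
\]
By this uniformity and translation invariance,
\begin{equation}\label{inv}
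\sup_{z\in X_Q}|\Gamma(z+t\tau_y\Delta r)-\Gamma(z)|\to0\qquad\text{for all }t\in\R,\ y\in\Z .
\end{equation}

Define $\Psi(z)=\sum_{i\in\Z}\bigl(E^+(z+\delta)_i-E^+(z)_i\bigr)$. The $i$-th term is bounded by $\Lambda\theta^{|i|}$, so $\Psi$ is continuous on $X$. Let $\delta^Q$ be the indicator of $Q\Z$. If $z^{(Q)}\in X_Q$ converges boundedly and entrywise to $z$, then $\Gamma(z^{(Q)}+\delta^Q)-\Gamma(z^{(Q)})\to\Psi(z)$ by dominated convergence. So \eqref{inv} gives $\Psi(z+t\tau_y\Delta r^\infty)=\Psi(z)$ for all bounded $z$.

The translates of $\Delta r^\infty$ span a dense subspace of $X$. Indeed, a continuous functional on $X$ is a sequence of size $O(\theta^{|j|})$, and so its Fourier transform is analytic. If it annihilates all translates of a nonzero $\ell^2$ sequence, this transform vanishes on a set of positive measure, and hence everywhere.

Therefore $\Psi$ is constant. For the indicator $z$ of $\{1,\dots,n\}$, telescoping gives $\sum_iE^+(z)_i=n\Psi(0)$. The left side is bounded in $n$, because $E^+(\one)=E^+(0)=0$. So $\Psi(0)=0$. On the other hand, $s\mapsto\av{E(\delta^Q+s)}$ is nondecreasing. With Lemma \ref{le:dmp} we reach the contradiction
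\[
\Psi(0)=\lim_Q\Gamma(\delta^Q)\ge\lim_QQ\av{E(\delta^Q)}=\sum_iE(\delta)_i>0 .\qedhere
\]
\end{proof}

\subsection{The case of different limits}
Now the dispersion of the scheme on steep profiles depends on the sign of the curvature. We modulate it in resonance with a long wave.

\begin{lemma}\label{le:unequal}
It is impossible that $F(+\infty)\ne F(-\infty)$.
\end{lemma}

\begin{proof}
Suppose the limits differ. Let $\phi_p=e^{\ii p\xi\iota}$ and $\omega_p=4\sin^2(p\xi/2)$, so that $\Delta\phi_p=-\omega_p\phi_p$. Linear maps are extended to complex sequences.

\emph{Step 1: a bound on $\mathcal L$.} For $p\in\{1,2,3\}$ let $r=E(z^Q)-E(z^Q-Q/(4p))$. By \eqref{tri}, $\av r\le C$ and
\[
\av{r\cos(p\xi\iota)}\to\frac{F(+\infty)-F(-\infty)}{2\pi p}\ne0 .
\]
As a function of $y$, the left side of \eqref{passive} is nonnegative and has mean $\av r$. So its Fourier coefficients are bounded by $\av r$, that is, $\omega_p|\av{r\phi_{-p}}|\,|\ell(\phi_p)|\le\av r$. For large $Q$ it follows that
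\begin{equation}\label{apriori}
|\ell(\phi_p)|\le C\xi^{-2}\qquad(\ell\in\mathcal L,\ p=1,2,3).
\end{equation}

\emph{Step 2: a matrix with variable dispersion.} For $K\in\mathcal K_0$ put
\[
\kappa_i=\sum_{-Q/2<l\le Q/2}lK_{i,i+l},\qquad \widehat K_{qp}=\av{\phi_{-q}K\phi_p},\qquad \beta=\tfrac16(c-c^3)-\av\kappa .
\]
Then $|\kappa_i|\le C$. Since $K\one=0$, Taylor expansion gives
\begin{equation}\label{Khat}
\widehat K_{qp}=\ii p\xi\av{\kappa\phi_{p-q}}+O(\xi^2)\qquad(p=1,2).
\end{equation}
Fix a sign with $F(\pm\infty)\ne0$. Put $\alpha_1=E_0^\pm(\iota)$ and $\alpha_2=-E_0^\pm(-\iota)$, so that $\alpha_1-\alpha_2=F(\pm\infty)\neq0$. By Lemma \ref{le:passive} there are $K',K''\in\mathcal K_0$ with $K'z^Q=E^\pm(z^Q)$ and $K''z=E^\pm(z)$, where $z_j=j\bmod Q$.

Evaluate these identities at nodes whose distance from $\frac Q2\Z$ exceeds $\sqrt Q$. Up to a uniform $o(1)$, we find $\kappa'_i=\alpha_1$ where $z^Q$ increases, $\kappa'_i=\alpha_2$ where it decreases, and $\kappa''_i=\alpha_1$. Hence
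\[
\av{\kappa'}\to\frac{\alpha_1+\alpha_2}2,\quad|\av{\kappa'\phi_1}|\to\frac{|\alpha_1-\alpha_2|}\pi,\quad\av{\kappa''}\to\alpha_1,\quad\av{\kappa''\phi_1}\to0 .
\]
For at least one of the choices $K=K'$ and $K=\frac12(K'+K'')$, the number $\beta$ has a nonzero limit. For this $K$ and large $Q$,
\begin{equation}\label{nondeg}
|\beta|\ge1/C,\qquad|\widehat K_{01}|\ge\xi/C .
\end{equation}

\emph{Step 3: resonance.} Let $\varepsilon=\sqrt\xi\le\frac12$ and
\[
K(s)=\frac1Q\sum_{y=0}^{Q-1}\bigl(1+2\varepsilon\cos(\xi y-s)\bigr)\tau_yK\tau_{-y}\in\mathcal K_0 .
\]
Then
\[
K(s)\phi_p=\widehat K_{pp}\phi_p+\varepsilon e^{\ii s}\widehat K_{p+1,p}\phi_{p+1}+\varepsilon e^{-\ii s}\widehat K_{p-1,p}\phi_{p-1}.
\]
Put $a_p=\widehat L(p\xi)-\omega_p\widehat K_{pp}$ and $\psi=-c\xi+\beta\xi^3$. By \eqref{LW} and \eqref{Khat},
\begin{equation}\label{detune}
a_1-e^{\ii\psi}=O(\xi^4),\qquad a_2-e^{2\ii\psi}=6\ii\beta\xi^3+O(\xi^4).
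\end{equation}
Define $\ell_n\in\mathcal L$ by $\ell_0=0$ and $\ell_{n+1}=\av{K(-n\psi)\,\cdot}+\ell_n\circ(L+\Delta K(-n\psi))$. By \eqref{apriori}, the numbers $x^n_p=e^{-\ii pn\psi}\ell_n(\phi_p)$, $p=1,2,3$, are $O(\xi^{-2})$ uniformly in $n$. They satisfy
\[
e^{\ii\psi}x_1^{n+1}=a_1x_1^n+\varepsilon\widehat K_{01}-\varepsilon\omega_2\widehat K_{21}x_2^n,\qquad e^{2\ii\psi}x_2^{n+1}=a_2x_2^n+O(\varepsilon\xi).
\]
For fixed $Q$, let $(\bar x_1,\bar x_2)$ be a limit point of the Ces\`aro means in $n$. The second recursion, \eqref{nondeg} and \eqref{detune} give $\bar x_2=O(\varepsilon\xi^{-2})$. The first recursion then gives
\[
\varepsilon|\widehat K_{01}|\le C\xi^4|\bar x_1|+C\varepsilon\xi^3|\bar x_2|\le C(\xi^2+\varepsilon^2\xi).
\]
Thus $|\widehat K_{01}|\le C\xi^{3/2}$, which contradicts \eqref{nondeg} for large $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:barrier}]
Lemmas \ref{le:equal} and \ref{le:unequal} prove the claim when $\nu(H)=0$. If no $\varepsilon_0$ exists, there are schemes $H_j$ as in the theorem, not antidiffusive, with $\nu(H_j)\to0$. Along a subsequence, their Courant numbers converge and their $\Lambda$-Lipschitz functionals converge pointwise on $X$. The limit scheme satisfies Assumptions \ref{as:form} and \ref{as:dmp} and has $\nu=0$. Each of its functions $\Phi$ is a pointwise limit of nondecreasing functions. This contradicts the case already proved.
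\end{proof}

\section{Sensitivity of the state and of the cost}\label{sec:sens}

In this section and the next, $H$ satisfies Assumption \ref{as:form} and is antidiffusive. Constants may depend on $H$.

\subsection{An auxiliary problem on the whole line}
Let $\zeta_j$ be independent and uniformly distributed on $[-1,1]$, and let $H^\sigma(v)=\EE H(v+\sigma\zeta)$ for $\sigma>0$. The partial derivatives of $H^\sigma$ are
\begin{equation}\label{Jdef}
J(v)_{ij}=\frac1{2\sigma}\EE\Bigl[H(v+\sigma\zeta)_i\big|_{\zeta_j=1}-H(v+\sigma\zeta)_i\big|_{\zeta_j=-1}\Bigr],
\end{equation}
and they satisfy
\begin{equation}\label{Jbounds}
|J(v)_{ij}|\le C\theta^{|i-j|},\qquad|J(v)_{ij}-J(v')_{ij}|\le\frac C\sigma\sum_l\theta^{|i-l|}|v_l-v'_l| .
\end{equation}
We define $\widehat J(v)$ from $\widehat H$ in the same way. We shall bound products of Jacobians from below by their expectations. This is the standard observation that passing to the convex hull does not change a joint spectral radius, see \cite{Jun}.

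\begin{lemma}\label{le:symbol}
For all small $\sigma$ there are $v^1,\dots,v^N$, with $Dv^n\in X_Q$, such that the following holds. Let $\mathcal T=J(v^N)\cdots J(v^1)$. Then the convolution $Q^{-1}\sum_{y=0}^{Q-1}\tau_y\mathcal T\tau_{-y}$ has an analytic symbol $a$ with $a(0)=1$ and $\max|a|>1$.
\end{lemma}

\begin{proof}
We have $H^\sigma(v)=Lv+D^-E^\sigma(Dv)$ with $E^\sigma(w)=\EE E(w+\sigma D\zeta)$. The functional $E_0^\sigma\circ D$ is Lipschitz on $X$ and has continuous partial derivatives, as in \eqref{Jdef}. So it is G\^ateaux differentiable. The same holds for $E_0^\sigma$, since $D$ has a bounded right inverse on $X$.

Take $Q,N,g^n$ for which $\Phi$ is not nondecreasing, and define $\Phi^\sigma$ with $E^\sigma$ in place of $E$. Since $|E_0^\sigma-E_0|\le C\sigma$, for small $\sigma$ there is $s$ with $(\Phi^\sigma)'(s)<0$. Let $w^n$ be the corresponding sequences, choose $v^n$ with $Dv^n=w^n$, and let $K_n=(E^\sigma)'(w^n)$. The kernel $K_n$ decays exponentially and commutes with $\tau_Q$. From $J(v^n)=L+D^-K_nD$ we get
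\[
\mathcal T=L^N+\sum_{n=1}^NL^{N-n}D^-B_nD,\qquad B_n=K_n(L+\Delta K_{n-1})\cdots(L+\Delta K_1).
\]
The average of the translates of $B_n$ has an analytic symbol $b_n$ with $b_n(0)=\av{B_n\one}$. Thus $\sum_nb_n(0)=(\Phi^\sigma)'(s)$ and $a=\widehat L^N-4\sin^2(\xi/2)\sum_n\widehat L^{N-n}b_n$. Consequently $|a(\xi)|=1-(\Phi^\sigma)'(s)\xi^2+O(\xi^3)$.
\end{proof}

We fix such a $\sigma$, with $\sigma<\sigma_0$ if Assumption \ref{as:low} holds. An \emph{amplifying block} is the list $\tau_yv^1,\dots,\tau_yv^N$, with $y$ uniformly distributed on $\{0,\dots,Q-1\}$. The expected product of its matrices $J$ is the convolution with symbol $a$. For some $\gamma_1>0$ and all large $m$,
\begin{equation}\label{growth}
\frac1{2\pi}\int_{-\pi}^\pi|a|^{2m}\,d\xi\ge e^{2\gamma_1m}.
\end{equation}

We index $X_M$ by $I=\{j:-M/2<j\le M/2\}$. We write $H'$ for the Jacobian of $H$ on $X_M$, which exists almost everywhere by Rademacher's theorem.

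\begin{lemma}\label{le:transfer}
Given $\varrho\in(0,\frac13]$ and $C_0$, there is $\gamma>0$ such that the following holds for large $M$ and $n\le\gamma M$. For $l=1,\dots,n$, let $|V^l_j|\le C_0(1+|j|)$, and let $\widetilde V^l\in X_M$ satisfy $\|\widetilde V^l\|_\infty\le M^4$ and $\widetilde V^l_j=V^l_j$ for $|j|\le\varrho M$. Let $\zeta^l\in X_M$, where all $\zeta^l_j$, $j\in I$, are independent and uniform on $[-1,1]$. Then
\[
z^n=J(V^n)\cdots J(V^1)\delta,\qquad\widetilde z^n=\EE\bigl[H'(\widetilde V^n+\sigma\zeta^n)\cdots H'(\widetilde V^1+\sigma\zeta^1)\bigr]\delta
\]
satisfy $\max_I|\widetilde z^n-z^n|+\sum_{j\notin I}|z_j^n|\le e^{-\gamma M}$. The same holds if some factors are formed with $\widehat H$ and $\widehat J$.
\end{lemma}

\begin{proof}
By independence, the expectation is the product of the matrices $\widetilde J=\EE H'(\widetilde V^l+\sigma\zeta^l)$. They are given by \eqref{Jdef} with periodic noise, and $|\widetilde J_{ij}|\le C\theta^{\dist(i-j,M\Z)}$.

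Let $R=\varrho M$ and $|j|\le R/4$. For $|i|\le R/2$, use the same noise on $[-R,R]$ in both formulas. This gives $|\widetilde J_{ij}-J(V^l)_{ij}|\le CM^5\theta^{R/2}$. For the other $i\in I$, both entries are $O(\theta^{R/4})$. Moreover $|z^l_j|\le C^l\theta^{|j|/2}$ for all $j$, by \eqref{Jbounds}. So $e_l=\max_I|\widetilde z^l-z^l|$ satisfies $e_l\le Ce_{l-1}+C^l\theta^{R/8}$. The claim follows for small $\gamma$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{th:sens}
Let $H$ satisfy Assumption \ref{as:form} and be antidiffusive, as in Theorem \ref{th:barrier} or Corollary \ref{cor:examples}. Let $Y^0$ and $G^n$ be the nodal values of smooth functions $y^0$ and $G$, and let $y_d^n$ be arbitrary. For every smooth $u$ and every $\eta>0$ there is $\gamma>0$ such that, for all small $h$, there is a control $U$ at which $S_h$ is differentiable and
\[
\max_{i,n}|U_i^n-u(x_i,t^n)|\le\eta,\qquad\|S_h'(U)\|\ge e^{\gamma/h},\qquad\|\nabla j_h(U)\|\ge e^{\gamma/h}.
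\]
\end{theorem}

\begin{proof}
We first flatten the state near a characteristic. Let $y$ solve \eqref{state} with $\mu=0$, and let $x(t)=b(t-T)$. Choose smooth functions $\beta,\chi$ with $\beta(0)=0$, $\beta=1$ on $[T/2,T]$, $\chi=1$ on $[-2,2]$ and $\chi=0$ outside $[-3,3]$. For small $\varrho$ define, periodically in $x$,
\[
\widetilde y(x,t)=y(x,t)+\beta(t)\,\chi\Bigl(\frac{x-x(t)}\varrho\Bigr)\bigl(y(x(t),t)-y(x,t)\bigr).
\]
Then $\widetilde y_t+b\widetilde y_x=u+G+O(\varrho)$. We fix $\varrho$ so that this error is at most $\eta/4$. For $T-t\le\min(T/2,\varrho/b)$, the function $\widetilde y(\cdot,t)$ is constant on $[-\varrho,\varrho]$.

Let $m=\lfloor\gamma_2M\rfloor$ with $\gamma_2>0$ small, and let $n_0=N_0-mN$. Let $V^{n_0},\dots,V^{N_0-1}\in X_M$ consist of $m$ independent amplifying blocks, set to zero at the nodes $j\in I$ with $|j|>\varrho M$. Let $V^n=0$ for the other $n$. We prescribe
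\[
Y_i^n=\widetilde y(x_i,t^n)+h^3(V_i^n+\sigma\zeta_i^n),\qquad n\ge1,
\]
and define $U$ by \eqref{dstate}. The second term is $O(h^2)$. Also $\|D^-E(Dv)\|_\infty\le C\|D^2v\|_\infty$, which is $O(h^2)$ for the nodal values $v$ of $\widetilde y$. Hence $|U_i^n-u(x_i,t^n)|\le\eta/2$ for small $h$.

Almost surely, $H$ is differentiable at $Y^1,\dots,Y^{N_0-1}$. Then $S_h$ is differentiable at $U$, and
\[
\partial Y^{N_0}/\partial U_0^{n_0}=kH'(Y^{N_0-1})\cdots H'(Y^{n_0})\delta .
\]
The Jacobian $H'$ is unchanged by adding constants to its argument and by positive scaling. So Lemma \ref{le:transfer} applies for each choice of the blocks. By \eqref{growth} and Parseval's identity, the expectation of some entry $\partial Y_i^{N_0}/\partial U_0^{n_0}$ has modulus at least $ke^{\gamma_1m}/(2\sqrt M)$. The same bound holds for some realization, which proves the estimate for $S_h'$.

Finally, add $\eta/2$ to $U_i^{N_0}$. This leaves $S_h'$ unchanged, and it changes $\partial j_h/\partial U_0^{n_0}$ by $\frac12hk^2\eta\,\partial Y_i^{N_0}/\partial U_0^{n_0}$. So one of the two controls also has an exponentially large gradient.
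\end{proof}

For $u\in\Uad$, let $j_h(u)$ be the value of $j_h$ at the space--time cell averages of $u$, and put
\[
\operatorname{lip}_h(u)=\sup_{u'\in\Uad\setminus\{u\}}\frac{|j_h(u')-j_h(u)|}{\|u'-u\|_{L^2}} .
\]

\begin{corollary}\label{cor:generic}
Under the hypotheses of Theorem \ref{th:sens}, there is a dense $G_\delta$ subset of $\Uad$, in the $L^2$ topology, whose elements satisfy $\operatorname{lip}_h(u)>\exp(h^{-1/2})$ for infinitely many $h=1/M$.
\end{corollary}

\begin{proof}
Each $\operatorname{lip}_h$ is lower semicontinuous. So the set where the inequality holds for some $h<1/n$ is open. Smooth controls with values in $(u_a,u_b)$ are dense in $\Uad$, so this set is dense by Theorem \ref{th:sens}. Now apply Baire's theorem.
\end{proof}

\section{Non-uniqueness for the discrete optimality system}\label{sec:nonuniq}

We now add Assumption \ref{as:low}. Given profiles $V^l$ and $W^l$ for the state and the co-state, the response of the co-state at one node to the control at that node is governed by
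\begin{equation}\label{Sigma}
\Sigma_n=\sum_{l=0}^n\bigl(\widehat J(W^1)\cdots\widehat J(W^l)\,J(V^l)\cdots J(V^1)\delta\bigr)_0 .
\end{equation}
For a linear scheme this is a sum of squares. With limiters it can be made large and negative.

\subsection{A change of sign}

\begin{lemma}\label{le:sign}
There are $\gamma>0$, $C$, and a finite set of sequences with bounded differences, with the following property. For every large $m$ there are $n\le Cm$ and profiles $V^l,W^l$ from this set such that $\Sigma_n\le-e^{\gamma m}$.
\end{lemma}

\begin{proof}
The set $Z_0\subset\R/2\pi\Z$ of maximizers of $|a|$ is finite and does not contain $0$. By Laplace's method, the measures $|a|^{2m}d\xi/\int|a|^{2m}$ converge weakly to a probability measure on $Z_0$.

A \emph{damping block} is an amplifying block with probability $p$, and consists of $N$ copies of $v^\flat$ otherwise. Its expected product has the symbol $\alpha=(1-p)\widehat A^N+pa$, with $\alpha(0)=1$. We fix $p>0$ so small that $0<|\alpha|<1$ on $Z_0$ and $|\alpha|<1$ on $(Z_0-Z_0)\setminus\{0\}$. For the co-state we use the reflected profiles of a block in reverse order. The expected products in \eqref{Sigma} then have the symbols $\bar a$ and $\bar\alpha$.

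For the state we take $q$ damping blocks, then one deterministic block of length $N$, and then amplifying blocks. For the co-state we take $q+1$ damping blocks and then amplifying blocks. All blocks are independent. Let $z=\EE J(V^{(q+1)N})\cdots J(V^1)\delta$. For $0\le r<N$, the term $l=(q+1+m')N+r$ of \eqref{Sigma} has the expectation
\[
\frac1{2\pi}\int_{-\pi}^\pi\bar\alpha^{q+1}\,\widehat z\,|a|^{2m'}\beta_r\,d\xi .
\]
Here $\beta_r$ is a continuous function coming from the two incomplete blocks, and $\beta_0=1$. Near $Z_0$ we sum the geometric series in $m'$; the rest of the circle contributes exponentially less. For each of the choices $n=(q+1+m)N-1$ and $n=(q+1+m)N$, we obtain
\begin{equation}\label{Theta}
\frac{2\pi\,\EE\Sigma_n}{\int|a|^{2m}}\longrightarrow\Theta=\sum_{\xi\in Z_0}w_\xi\,\bar\alpha(\xi)^{q+1}\widehat z(\xi)\in\R\qquad(m\to\infty).
\end{equation}
The complex weights $w_\xi$ do not depend on the first $q+1$ blocks. For the two choices of $n$ they differ by the limiting probability measure. So we can fix a choice for which $Z=\{\xi:w_\xi\ne0\}$ is not empty. By \eqref{growth}, it suffices to achieve $\Theta<0$.

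Let $\rho=\max_Z|\alpha|=|\alpha(\xi_*)|\in(0,1)$, with $\xi_*\in Z$. Consider the profiles equal to $v^1,\dots,v^N$ on $[-R,R]$ and to $v^\flat$ elsewhere. By \eqref{Jbounds}, the product of their matrices is $A^N+B$, where $|B_{ij}|\le C_R\vartheta^{|i|+|j|}$ for some $\vartheta<1$. So
\[
\widehat B(\xi,\xi')=\sum_{i,j}e^{-\ii i\xi}B_{ij}e^{\ii j\xi'}
\]
is analytic. Since $a(\xi_*)\ne\widehat A(\xi_*)^N$, there is $j$ with $\sum_ie^{-\ii i\xi_*}(\mathcal T-A^N)_{ij}\ne0$. As $R\to\infty$, the $j$-th column of $A^N+B$ tends in $\ell^1$ to that of $\mathcal T$. We can therefore fix $R$ with $\widehat B(\xi_*,\cdot)\not\equiv0$.

As deterministic block we use these profiles, moved $y$ nodes to the right. Then $\Theta=I_q+X_q(y)$, where $I_q=O(\rho^{2q})$ comes from $A^N$ and $X_q$ comes from $B$. By exponential decay, $|X_q(y)|\le C^{q+1}\vartheta_1^{|y|}$ for some $\vartheta_1<1$. In particular, $I_q$ and $X_q$ are real. Fourier inversion gives
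\begin{equation}\label{expsum}
\sum_yX_q(y)e^{\ii y\varphi}=\sum_{\xi\in Z}w_\xi\,\bar\alpha(\xi)^{q+1}\,\widehat B(\xi,\xi-\varphi)\,\alpha(\xi-\varphi)^q .
\end{equation}

Suppose that $\Theta\ge0$ for all $q\ge1$ and all $y$. Then the negative part of $X_q(y)$ is at most $\min(C\rho^{2q},C^{q+1}\vartheta_1^{|y|})$, so its sum over $y$ is $O(q\rho^{2q})$. By \eqref{expsum} with $\varphi=0$, also $\sum_yX_q(y)=O(\rho^{2q})$. Hence $\sum_y|X_q(y)|=O(q\rho^{2q})$.

Now choose $\varphi$ close to $\xi_*$ with $\widehat B(\xi_*,\xi_*-\varphi)\ne0$. The right side of \eqref{expsum} is a finite sum of geometric sequences in $q$. The one for $\xi_*$ is nonzero, and its ratio has modulus close to $\rho$. By the choice of $p$, this modulus exceeds $\rho^2$ and the moduli of all the other ratios. This is a contradiction for large $q$.
\end{proof}

\subsection{Multiple solutions}

\begin{theorem}\label{th:nonuniq}
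Let $H$ satisfy Assumptions \ref{as:form} and \ref{as:low} and be antidiffusive, as in Theorem \ref{th:barrier} or Corollary \ref{cor:examples}. Let $\lambda,T>0$, $u_a<u_b$ and $Y^0=0$. Then the following hold for all small $h$.
\begin{enumerate}
\item The system \eqref{dstate}--\eqref{dkkt} has at least two solutions for a nonempty open set of data $(G^n,y_d^n)_n$.
\item If $H$ has a finite stencil, it has at least $2^{\gamma/(h|\log h|)}$ solutions for such a set, with $\gamma>0$ independent of $h$.
\item For Example \ref{ex:afc}, statement (1) also holds when the sources are placed inside the implicit step:
\[
Y^n=H\bigl(Y^{n-1}+k(U^n+G^n)\bigr),\qquad P^{n-1}=\widehat H\bigl(P^n+k(Y^n-y_d^n)\bigr).
\]
\end{enumerate}
If $u_a=0$, the data can be chosen arbitrarily small.
\end{theorem}

\begin{proof}
(1) Apply Lemma \ref{le:sign} with $m$ a large multiple of $\log M$. Cut the profiles off outside $|j|\le M/3$, and apply Lemma \ref{le:transfer} to each term of \eqref{Sigma}. For a suitable realization of the noise we obtain $n=O(\log M)$ and points $\widetilde V^l,\widetilde W^l\in X_M$ of differentiability such that
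\[
\widetilde\Sigma=\sum_{l=0}^n\bigl(\widehat H'(\widetilde W^1)\cdots\widehat H'(\widetilde W^l)H'(\widetilde V^l)\cdots H'(\widetilde V^1)\delta\bigr)_0<-\lambda/k^2 .
\]
Let $n_0=N_0-n$, let $\varepsilon>0$ be small, and let $s_*\in(u_a,u_b)$. We prescribe
\[
Y^{n_0-1+l}=\varepsilon\widetilde V^l,\qquad P^{n_0-1+l}=-\lambda u_a+\sqrt\varepsilon+\varepsilon\widetilde W^l,\qquad l=1,\dots,n,
\]
together with $P^{N_0}=0$ and $P_0^{n_0-1}=-\lambda s_*$. All other entries of $Y$ are $0$, and all other entries of $P$ are $-\lambda u_a+\sqrt\varepsilon$. Define $U$, $G$ and $y_d$ by \eqref{dstate}--\eqref{dkkt}. Then $U_0^{n_0}=s_*$, and the lower constraint is strictly active at every other node.

Keep these data, replace $U_0^{n_0}$ by $s$, and solve the state and co-state equations. Put $\psi(s)=-P_0^{n_0-1}/\lambda$. The co-state is Lipschitz continuous in $s$, with a constant independent of $s_*$. So, if $s_*-u_a$ is small enough, the other constraints stay strictly active for $s\in[u_a,2s_*-u_a]\subset[u_a,u_b)$. Every fixed point of $\Pi\circ\psi$ in this interval then gives a solution of \eqref{dstate}--\eqref{dkkt}. By the chain rule,
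\[
\psi(s_*)=s_*,\qquad\psi'(s_*)=-k^2\widetilde\Sigma/\lambda>1 .
\]
Hence the interval contains points $u_a<s_1<s_*<s_2$ with $\psi(s_1)<s_1$ and $\psi(s_2)>s_2$. Since $\Pi(\psi(u_a))\ge u_a$, there is a fixed point in $[u_a,s_1)$ and another one in $(s_1,s_2)$. The strict inequalities persist under small changes of the data. If $u_a=0$, the data tend to zero with $\varepsilon$ and $s_*$.

(2) For a finite stencil, $\psi$ depends only on data and controls within $O(n)$ nodes of $0$. Repeat the construction in at least $\gamma M/\log M$ disjoint windows of this width. The scalar equations for the central nodes decouple, and each has at least two solutions.

(3) We now prescribe the arguments of $H$ and $\widehat H$, which again determine the data. With $n_0=N_0-n+1$, the profile with index $l$ is used in step $n_0-1+l$. The chain rule gives the sum $\widetilde\Sigma$ without its term $l=0$, which equals $1$. The only new requirement concerns $P^{n_0-1}$. It is now the image of the first co-state profile, and it must have a strict minimum at the node $0$.

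To arrange this, put one step with $v^\flat$, respectively $\check v^\flat$, in front of the two lists in Lemma \ref{le:sign}. This multiplies the terms of \eqref{expsum} by $\overline{\widehat A(\xi)}\widehat A(\xi-\varphi)\ne0$, so the proof is unchanged. On $X_M$, let $z$ be a small perturbation of $-(-1)^j$, $j\in I$, with a strict global minimum at $0$, at which the reflected operator $\mathcal R$ is differentiable. Take $\widetilde W^1=\widehat H^{-1}(z)$, without noise. Every node with $|j|<M/2-1$ is a strict local extremum of $z$. By the resolvent identity and exponential decay, the row $0$ of $\widehat H'(\widetilde W^1)$ differs from that of $A^T$ by $O(\theta^{M/8})$ in $\ell^1$. Only this row enters $\widetilde\Sigma$, and the error is negligible because $n=O(\log M)$. Adding constants to the arguments of $\widehat H$, we achieve $P_0^{n_0-1}=-\lambda s_*$ with all other constraints strictly active, for $s_*$ close to $u_a$. We conclude as in (1).
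\end{proof}

\begin{remark}
A translation invariant scheme on a periodic Cartesian lattice in $d$ dimensions maps functions of $x_1$ to functions of $x_1$. If this restriction satisfies our hypotheses, the exponential lower bound for the Lipschitz constant and the existence of data with several solutions carry over to the $d$-dimensional scheme.
\end{remark}

\section{A test example with limited mass fluxes}\label{sec:example}

The state scheme of \cite{Per} also limits the consistent mass matrix, so it is not of the form \eqref{dstate}. We treat it directly. Consider the periodic unit square, divided into squares of side $h$ that are cut by parallel diagonals. The velocity is $(b,0)$ and there is no reaction. Let $m_{ij}$, $s_{ij}$ and $t_{ij}$ be the entries of the mass, stiffness and convection matrices, and let $Z=Y^n-Y^{n-1}$. The scheme reads
\begin{equation}\label{per}
h^2Z_i-\sum_{j\ne i}\mathrm a_{ij}m_{ij}(Z_i-Z_j)+k\sum_j(\mu s_{ij}+t_{ij})Y_j^n+k\sum_{j\ne i}(1-\mathfrak a_{ij})|t_{ij}|(Y_i^n-Y_j^n)=kh^2g_i^n .
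\end{equation}
The factors $\mathfrak a_{ij}$ and $\mathrm a_{ij}$ are computed from the fluxes $c_{ij}(z_i-z_j)$, with $(c_{ij},z)=(|t_{ij}|,Y^n)$ and $(m_{ij},Z)$, respectively. Let $P_i^\pm$ be the sums of the positive and of the negative fluxes at the node $i$. Let $Q_i^+=(Y_i^{\max}-Y_i^n)\sum_{j\ne i}c_{ij}$, with the maximum of $Y^n$ over the patch, and define $Q_i^-$ with the minimum. Put $R_i^\pm=\min(1,Q_i^\pm/P_i^\pm)$, or $1$ if $P_i^\pm=0$. An edge with $z_i>z_j$ receives the factor $\min(R_i^+,R_j^-)$.

\begin{theorem}\label{th:per}
Let $c>0$ and $c+2/\Pe<5/3$. There is $\gamma>0$ such that, for all small $h$, the scheme \eqref{per} has solutions $Y,\widetilde Y$ with zero initial values and arbitrarily small sources $g\ne\widetilde g$, for which
\[
\max_n\|Y^n-\widetilde Y^n\|_\infty\ge e^{\gamma/h}\max_n\|g^n-\widetilde g^n\|_\infty .
\]
\end{theorem}

\begin{proof}
We have $|t_{ij}|=bh/3$ on horizontal edges and $bh/6$ on the others. At a node these sum to $4bh/3$, and each neighbouring column contributes $bh/2$. We use functions of the column index $i$ only. For an increasing profile with differences $w$,
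\[
R_i^+=\min\Bigl(1,\frac{8w_i}{3w_{i-1}}\Bigr),\qquad R_i^-=\min\Bigl(1,\frac{8w_{i-1}}{3w_i}\Bigr).
\]
For $n\ge1$, let $Y_i^n=3^i$ for $|i|\le M/3$, and $Y^n_i=0$ for the other $i\in I$. Near the profile $3^i$, the factor $\mathfrak a$ between the columns $i$ and $i+1$ is $8w_{i-1}/(3w_i)$, and small mass fluxes are not limited. Let $z^n$ be a sufficiently small perturbation, supported in $|i|\le M/4$ and $n\ge2$. Then $\widetilde Y=Y+z$ solves \eqref{per} with
\[
k(\widetilde g^n-g^n)=(I+\tfrac16\Delta)(z^n-z^{n-1})+cD^-\bigl(z^n+\tfrac43D^-z^n-Dz^n/\Pe\bigr).
\]
With $\omega=4\sin^2(\xi/2)$, the amplification factor of the right side is
\[
a(\xi)=\frac{1-\omega/6}{1-\omega/6+c\bigl(1-e^{-\ii\xi}-\frac43\omega e^{-\ii\xi}+\omega/\Pe\bigr)} .
\]
The denominator has imaginary part $c(1+\frac43\omega)\sin\xi$ and is positive at $0$ and $\pi$. So $a$ is analytic. Moreover $|a|^{-2}=1+c(c+2/\Pe-\frac53)\xi^2+O(\xi^4)$, so that $\max|a|>1$.

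Let $m=\lfloor\gamma_2M\rfloor$. For $0\le l\le m$, let $z^{N_0-m+l}$ be the sequence with Fourier transform $a^l$, cut off at $|i|\le M/4$. Let $z^n=0$ at earlier times. Before the cut-off, its entries are bounded by $C^l\vartheta^{|i|}$ for some $\vartheta<1$. So for small $\gamma_2$ the cut-off error is exponentially small, and the right side above is $O(1)$. By Parseval's identity, $\|z^{N_0}\|_\infty$ is exponentially large in $M$. It remains to scale $z$ down, and then to scale both solutions down by homogeneity.
\end{proof}

For finite $\Pe$ we have $h=\Pe\,\mu/b$. So a stability constant for \eqref{per} that is valid at such a P\'eclet number grows at least exponentially in $1/\mu$.

\section{Conclusions}

For the schemes of Assumption \ref{as:form}, the maximum principle and accuracy beyond first order force exponential sensitivity to the control. Discretize--then--optimize then has exponentially large gradients near every smooth control. Under Assumption \ref{as:low}, optimize--then--discretize loses unique solvability for every $\lambda>0$. Within this class, no choice of limiter avoids these effects.

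The results concern uniform periodic meshes, constant velocity, and fixed Courant and P\'eclet numbers. The threshold $\varepsilon_0$ is not explicit. The data with several solutions depend on the mesh, and the solutions constructed are close to one another. So the results do not exclude error estimates for smooth solutions. Nor do they contradict \cite{Per}, where $h$ is small in terms of $\mu$. They show that, in this class, stability and uniqueness for all data cannot be obtained uniformly in $\mu$.

\end{document}
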